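# THREE BATCHES SUFFICE TO LEARN A SHAREABLE ARM CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shareable arm that receives $a$ plays returns $\min\{a,m\}\mu$ plus $\sigma$-sub-Gaussian noise, where the integer capacity $m$ and the unit reward $\mu$ are unknown. The main theorem of Anonymous (n.d.) is that learning $m$ with confidence $1-\delta$ takes $\Theta(\frac{\sigma^2}{\mu^2}\log\delta^{-1})$ rounds, however large $m$ is. This paper gives a simpler proof. 1) *Lower bound:* a reduction to testing two Gaussian means doubles the known constant. 2) *Upper bound:* three sample means determine $m$. The proof is one union bound and two lines of arithmetic, and it uses no confidence sequences. 3) *The original algorithm:* for `ActInfCap` itself, the printed bound omits a term of order $\frac{\sigma^2}{\mu^2}\log\frac{\sigma}{\mu}$. We give a counterexample, a short proof of the corrected bound, and a change of radius that removes the term.

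## 1 INTRODUCTION

In a multi-play bandit with shareable arms, several plays may be sent to one arm, whose reward grows with the load until an unknown capacity is reached (Wang et al., 2022). When capacity is scarce, the best allocation fills each arm exactly, so the basic task is to identify one capacity. Anonymous (n.d.), called *the source* below, studies the reward model

$$R_t=\min\{a_t,m\}\mu+\epsilon_t. \tag{1}$$

Write $\rho:=\sigma^2/\mu^2$. The source's main result, its Theorems 1 and 2, gives matching thresholds on the number of rounds $T$ for error probability $\delta$:

$$\text{Necessary: } T\ge 2\rho\log\frac1{4\delta}, \tag{2}$$

$$\text{Sufficient: } T\ge 2\xi\rho\log\frac1{4\delta}+2,\quad \xi\text{ a universal constant}. \tag{3}$$

The difficulty is to keep $m$ out of (3). The natural estimator divides an estimate of $m\mu$ by an estimate of $\mu$, which multiplies the error in $\mu$ by $m$. The source's algorithm `ActInfCap` counters this by measuring $\mu$ at the current lower confidence bound on $m$. Its analysis needs time-uniform concentration, an induction showing that rounds are classified correctly, separate estimates for the two confidence bounds, and a burn-in argument with two auxiliary parameters.

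We show that it is enough to choose the load once. Any load in $(m/2,m]$ cancels the factor $m$, and the natural estimator is already accurate enough to find such a load.

### 1.1 Main Results and Contributions

**Sample complexity.** Theorems 1 and 2 prove (2) and (3), including the additive 2, for all capacities, reward means and noise levels. The algorithm knows none of $\mu,\sigma,\delta$. In (3), $\delta$ must be bounded away from $1/4$, and we show that no algorithm avoids this. The complete proof is Appendix A.1, which uses nothing else from the paper.

**The original algorithm.** The source states (3) for `ActInfCap`. In that literal form it is false (Proposition 4), so a proof of (3) for all parameters has to change the algorithm. Theorem 3 gives a short proof of the correct rate for unmodified `ActInfCap`. It recovers (3) when $T\ge5$ and $\delta\le\min\{1/8,\mu/\sigma\}$.

The source's regret bounds are separate results and are not treated here.

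## 2 RELATED WORK

Wang et al. (2022) introduced the capacity learning problem, with noise that scales with the load. The ratio estimator is theirs, as is the distinction between individual exploration (IE, load at most $m$) and united exploration (UE, load at least $m$). Their sample complexity bound grows as $m^2$.

The closest work is the source. We take from it the key observation that, under (1), IE at a constant fraction of $m$ removes the dependence on $m$. Our contribution is a way to reach such a load without maintaining confidence bounds. Li et al. (2025) also report matching sample complexity bounds for scarce capacities. We have seen only their abstract, so all comparisons and corrections below refer to the source.

Using a pilot sample to design a second sample goes back at least to Stein (1945). Lan et al. (2009) apply this idea to locating a jump in a regression function. Our analysis of `ActInfCap` keeps the source's validity induction and replaces its burn-in argument by one summation. It also uses the method of mixtures (Robbins, 1970), which underlies the inequality that the source quotes from Bourel et al. (2020). Proposition 4(a) is in the spirit of Farrell's (1964) lower bound for sequential tests with an unknown gap.

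## 3 MODEL & PROBLEM FORMULATION

**Notation:** $[N]:=\{1,\dots,N\}$, and logarithms are natural.

Fix one arm with $m\in[N]$ and $\mu,\sigma>0$, where $N\ge2$ is known. In round $t$ the learner chooses $a_t\in[N]$ and observes (1). Each $\epsilon_t$ is independent of the past and of $a_t$, and satisfies $\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By the Chernoff bound, the mean $\bar\epsilon$ of the noise in $n$ fixed rounds satisfies

$$\mathbb P[|\bar\epsilon|\ge x]\le 2e^{-nx^2/(2\sigma^2)}\qquad(x>0). \tag{4}$$

After at most $T$ rounds the learner outputs $\hat m$. The source writes its guarantees as conditional on the number of rounds. We read this as a condition on the budget $T$, which is also an input of `ActInfCap`. Throughout, $\delta\in(0,1)$.

## 4 SAMPLE COMPLEXITY OF ESTIMATING ARM CAPACITY

### 4.1 Sample Complexity Lower Bound

**Theorem 1.** *Let the noise be $\mathcal N(0,\sigma^2)$, let $1\le j<N$, and let $G$ be standard normal. For every algorithm with budget $T$, even one that knows $\mu$ and $\sigma$, some $m\in\{j,j+1\}$ has*

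$$\mathbb P[\hat m\ne m]\ \ge\ \mathbb P\Big[G>\sqrt{T/(4\rho)}\Big]\ \ge\ \tfrac14e^{-T/(4\rho)}.$$

*Hence error probability at most $\delta$ requires $T\ge4\rho\log\frac1{4\delta}$.*

**Remark.** This implies (2). The source's Theorem 1 prints the error probability as $1-\delta$. That is a misprint for $\delta$, which is what its proof gives: a uniform guess already errs with probability only $1-1/N$.

### 4.2 Sample Efficient Algorithm

In Algorithm 1, a *batch at load $a$* assigns $a$ plays in each of $n:=\lfloor T/3\rfloor$ new rounds and returns the mean reward. A ratio with denominator zero is read as 1.

**Algorithm 1** `ThreeBatch`$(T)$

1. Let $V$ be a batch at load $N$.
2. Let $X$ be a batch at load $1$.
3. Let $Z$ be a batch at load $a:=\lceil 3V/(4X)\rceil$, clipped to $[N]$.
4. Return an integer $\hat m$ nearest to $aV/Z$.

**Theorem 2.** *For every $T\ge3$, Algorithm 1 satisfies*

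$$\mathbb P[\hat m\ne m]\le 6\exp\Big(-\frac{\lfloor T/3\rfloor}{98\rho}\Big).$$

*It is therefore correct with probability at least $1-\delta$ whenever $T\ge294\rho\log(6/\delta)+2$.*

**Remark.** Since $\log\frac6\delta=\log24+\log\frac1{4\delta}$, this gives (3) with $\xi=882$ for all $\delta\le1/8$. More generally, it gives (3) on any range $\delta\le\delta_0<1/4$, with $\xi$ depending only on $\delta_0$.

No algorithm satisfies (3) with a single $\xi$ as $\delta\uparrow1/4$. Take $\mu=\sigma/2$. The threshold in (3) eventually falls below 3, yet by Theorem 1 three rounds leave an error probability of at least $\mathbb P[G>\sqrt3/4]>0.33$.

**Remark.** The budget need not be known in advance. Use the standard doubling trick: restart with $n=1,2,4,\dots$ and report the last completed run. After $t\ge3$ rounds that run has $3(4n-1)>t$, so the error probability is at most $6e^{-t/(1176\rho)}$.

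### 4.3 The Original Algorithm

We restate `ActInfCap` with a general nondecreasing sequence of radii $B_n>0$. It starts from $[\ell,u]=[1,N]$ and assigns $\ell$ plays in odd rounds (IE) and $u$ plays in even rounds (UE). The order of the first two rounds is immaterial.

Let $\tau$ and $\iota$ count the IEs and UEs so far, and let $S$ be the total number of plays in the IEs. Let $\hat\mu$ be the total IE reward divided by $S$, and let $\hat v$ be the mean UE reward. After every round from the third on, the algorithm sets

$$\ell=\max\left\{1,\left\lceil\frac{\hat v-B_\iota/\iota}{\hat\mu+B_\tau/S}\right\rceil\right\},\qquad u=\min\left\{N,\left\lfloor\frac{\hat v+B_\iota/\iota}{\hat\mu-B_\tau/S}\right\rfloor\right\}. \tag{5}$$

We adopt the convention that a nonpositive denominator gives the trivial bound, 1 or $N$. The algorithm returns $u$ once the latest bounds satisfy $\ell\ge u$, or after round $T$. The source's radius, written there as $n\sigma\phi(n,\delta)$, is

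$$B_n=\sigma\sqrt{2(n+1)\log\big(2\sqrt{n+1}/\delta\big)}. \tag{6}$$

**Theorem 3.** *Let $T\ge5$. `ActInfCap` returns $m$ with probability at least $1-\delta$ in each of these cases:*

*(a) it uses the radius (6), and $T\ge2304\rho\log\frac{42\sigma}{\mu\delta}+2$;*

*(b) it uses the constant radius $B_n=\sigma\sqrt{2T\log(4/\delta)}$, and $T\ge2592\rho\log\frac4\delta$.*

**Remark.** If $\delta\le\min\{1/8,\mu/\sigma\}$, then $42\sigma/(\mu\delta)\le(4\delta)^{-12}$, so (a) gives (3) with $\xi=13824$. Part (b) reaches the optimal order for every $\mu/\sigma$ and, unlike Algorithm 1, can stop early. The next result shows that (a) needs both the extra logarithm and the condition $T\ge5$.

**Proposition 4.** *Fix $\delta$ and $\sigma$, let the noise be $\mathcal N(0,\sigma^2)$, and use the radius (6). In each of the following limits, with probability at least $1-\delta-o(1)$, `ActInfCap` uses all $T$ rounds and returns $N\ne m$:*

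*(a) $m<N$ are fixed, $\mu\to0$, and $T=o(\rho\log\rho)$;*

*(b) $\mu$ is fixed, $T\in\{3,4\}$, $N=m+1$, and $m\to\infty$.*

**Remark.** For any $\xi$ and any $\delta<1/4$, part (a) contradicts (3) for `ActInfCap`. The last step of the source's proof does not account for the factor $\sqrt{n+1}$ inside the logarithm in (6).

## 5 CONCLUSION

One adaptive choice of load is enough to learn a capacity at the optimal rate. A first ratio locates $m$ within a constant factor, and a second ratio locates it within $1/2$. The original algorithm attains the same rate once its radius is held constant over the budget.

## REFERENCES

Anonymous. Multi-play multi-armed bandits with scarce shareable arm capacities. Manuscript, n.d.

H. Bourel, O.-A. Maillard, and M. S. Talebi. Tightening exploration in upper confidence reinforcement learning. In *ICML*, 2020.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

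P. Hartman and A. Wintner. On the law of the iterated logarithm. *American Journal of Mathematics*, 63:169–176, 1941.

Y. Lan, M. Banerjee, and G. Michailidis. Change-point estimation under adaptive sampling. *Annals of Statistics*, 37(4):1752–1791, 2009.

H. Li, H. Xie, and D. Lian. Multi-play multi-armed bandits with shareable arm capacities revisited: Settling scarce capacity. In *ACML*, PMLR 304:223–238, 2025.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16:243–258, 1945.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

X. Wang, H. Xie, and J. C. S. Lui. Multiple-play stochastic bandits with shareable finite-capacity arms. In *ICML*, PMLR 162:23181–23212, 2022.

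## A TECHNICAL PROOFS

### A.1 Sample Complexity Proof

**Proof of Theorem 1.** Given independent $Y_1,\dots,Y_T\sim\mathcal N(m\mu,\sigma^2)$ with $m\in\{j,j+1\}$, one can simulate the arm without knowing $m$. Answer $Y_t$ if $a_t>j$, and otherwise answer $a_t\mu$ plus fresh noise. Every algorithm thus yields a test between the means $j\mu$ and $(j+1)\mu$.

By the Neyman–Pearson lemma, the average of the two error probabilities is smallest when the sample mean is compared with the midpoint. That test errs with probability $\mathbb P[G>x]$, where $x=\sqrt{T/(4\rho)}$. Finally, with $G'$ an independent copy of $G$, the classical polar coordinate identity gives

$$e^{-x^2}=\mathbb P[G^2+G'^2>2x^2]\le2\,\mathbb P[|G|>x]=4\,\mathbb P[G>x].\qquad∎$$

**Proof of Theorem 2.** Let $\mu e_1,\mu e_2,\mu e_3$ be the mean noise in the three batches. By (4), outside an event of probability at most $6e^{-n/(98\rho)}$, all three satisfy $|e_i|<1/7$. In that case, since $m\ge1$,

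$$\frac VX=\frac{m+e_1}{1+e_2}\in\Big(\frac{3m}4,\frac{4m}3\Big).$$

So $3V/(4X)$ lies in $(9m/16,m)$. Because $m$ is an integer, $m/2<a\le m$. Hence $Z=\mu(a+e_3)$, and

$$\Big|\frac{aV}{Z}-m\Big|=\frac{|ae_1-me_3|}{a+e_3}<\frac{(a+m)/7}{6a/7}<\frac12.$$

Thus $\hat m=m$. The second claim follows from $n\ge(T-2)/3$. ∎

### A.2 Proofs for the Original Algorithm

Let $W_n$ and $W'_n$ be the sums of the noise over the first $n$ odd rounds and the first $n$ even rounds. Let $E$ be the event that $|W_n|<B_n$ and $|W'_n|<B_n$ for all $n\in[T]$.

**Lemma 5.** *Let $n\ge2$, $2n+1\le T$, and $n\mu\ge12B_{n+1}$. On $E$, the interval $[\ell,u]$ always contains $m$, and `ActInfCap` returns $m$ by round $2n+1$. The first assertion holds without any condition on $n$ or $T$.*

**Proof.** Suppose all earlier intervals contained $m$, as the initial one does. Then $\hat\mu=\mu+W_\tau/S$ and $\hat v=m\mu+W'_\iota/\iota$. In particular, $\hat\mu+B_\tau/S$ and $\hat v+B_\iota/\iota$ are positive. So (5) keeps exactly those $j\in[N]$ for which

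$$|\hat v-j\hat\mu|\le r_j:=B_\iota/\iota+jB_\tau/S.$$

On $E$, the quantity $\hat v-j\hat\mu$ is within $r_j$ of $(m-j)\mu$. Therefore $m$ is kept, which completes the induction, and every kept $j$ satisfies $|m-j|\mu\le2r_j$. Put $b:=2B_{n+1}/\mu\le n/6$. At every update through round $2n+1$ we then have

$$|m-j|\le b\Big(\frac1\iota+\frac jS\Big)\quad\text{for all integers } j\in[\ell,u]. \tag{7}$$

An earlier stop returns $m$, so suppose round $2n+1$ is reached. After round $2i$, where $2\le i\le n$, we have $S\ge\iota=i$. Taking $j=\ell$ in (7) gives

$$m+1\le(\ell+1)(1+b/i)\le2\ell(n+b)/i.$$

This $\ell$ is the load in round $2i+1$. Since $\sum_{i=2}^ni\ge n^2/2$, summing these loads gives $S\ge(m+1)n^2/(4(n+b))$ after round $2n+1$. At that point $\iota=n$, and for $j\le m+1$ the right side of (7) is at most

$$\frac bn+\frac{4b(n+b)}{n^2}\le\frac16+\frac79<1.$$

The interval contains $m$ but neither $m-1$ nor $m+1$, so $\ell=u=m$. ∎

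**Proof of Theorem 3.** Ville's inequality (Ville, 1939) states that a nonnegative supermartingale started at 1 ever reaches a level $x$ with probability at most $1/x$. For each real $\lambda$, the process $M_k(\lambda)=\exp(\lambda W_k/\sigma-k\lambda^2/2)$ is such a supermartingale, as is its analogue for $W'$. Take $n=\lfloor(T-1)/2\rfloor\ge2$. By Lemma 5, it suffices to check that $\mathbb P[E]\ge1-\delta$ and $n\mu\ge12B_{n+1}$.

(a) Averaging $M_k(\lambda)$ over a standard normal $\lambda$ gives the supermartingale

$$(k+1)^{-1/2}\exp\Big(\frac{W_k^2}{2\sigma^2(k+1)}\Big).$$

It is at least $2/\delta$ exactly when $|W_k|\ge B_k$. Together with the same bound for $W'$, this gives $\mathbb P[E]\ge1-\delta$, even when $T=\infty$.

Next, $n\ge(T-2)/2\ge1152\rho\log(42\sqrt\rho/\delta)$. Use $n+2\le2n$, and then $\log y\le y-1$ at $y=n/(576\rho)$ together with $4608/e<42^2$:

$$\frac{144B_{n+1}^2}{n\mu^2}\le288\rho\log\frac{8n}{\delta^2}\le\frac n2+576\rho\log\frac{42\sqrt\rho}{\delta}\le n.$$

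(b) Call the constant radius $B$. If $\pm W_k\ge B$ for some $k\le T$, then $M_k(\pm B/(\sigma T))\ge e^{B^2/(2\sigma^2T)}=4/\delta$. A union bound over the two signs and the two sums gives $\mathbb P[E]\ge1-\delta$. Since $T\ge5$, we have $n\ge T/3$, and the hypothesis on $T$ is exactly $T\mu/3\ge12B$. ∎

**Proof of Proposition 4.** Use one noise sequence for all parameter values, and work on the event $E$ with $T=\infty$. This event has probability at least $1-\delta$ and does not depend on $m$ or $\mu$. On it, $\ell\le m<N$ throughout. By Fatou's lemma, it suffices to show that almost every noise sequence in $E$ gives $u=N$ in all $T$ rounds, once we are far enough along the limit.

(a) The law of the iterated logarithm (Hartman & Wintner, 1941) gives $|W_n|,|W'_n|=O(\sqrt{n\log\log n})$ almost surely, whereas $B_n\ge\sigma\sqrt{n\log(n+1)}$. So, almost surely on $E$, there is a $\theta>0$ with $|W_n|,|W'_n|\le(1-\theta)B_n$ for all $n$. Since $T=o(\rho\log\rho)$,

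$$\min_{n\le T}\frac{B_n}{n\mu}\ge\sqrt{\frac{\rho\log(T+1)}T}\to\infty.$$

Thus, for small $\mu$, we have $m\mu<\theta B_n/n$ for all $n\le T$. While the interval is $[1,N]$ we have $S=\tau$, so both $\hat v-B_\iota/\iota$ and $\hat\mu-B_\tau/S$ are negative. By (5), the interval remains $[1,N]$.

(b) Both IEs use one play. After rounds 3 and 4, the denominator of $u$ in (5) is therefore $d=\mu+(W_2-B_2)/2<\mu$, which does not depend on $m$. The numerator exceeds $m\mu$. Either $d\le0$, or $m\mu/d\ge m+1$ for all large $m$. In both cases $u=N$. ∎
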